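# Measuring the Limits of Debiased Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned representation can replace a worker's career history when estimating the unexplained wage gap. Vafa, Athey and Blei (2024) show that the estimate is $\sqrt n$-consistent if, besides regularity conditions, two errors are $o_P(n^{-1/2})$: the omitted variable bias of the representation, and the product of the errors of the models fitted on it. We determine when any fine-tuning method can meet these requirements. We assume bounded wages, strict overlap, a covariate density on $[0,1]^d$ bounded above and below, and wage and propensity functions with Hölder exponents $\alpha$ and $\beta$. The requirements can be met uniformly if and only if $\max(\alpha,\beta)>d/2$. This region is strictly larger than that of double machine learning, $\alpha\beta>d^2/4$, and strictly smaller than the region $\alpha+\beta>d/2$ where efficient estimators exist. We also find the minimax rate of the sum of the two errors whenever $\max(\alpha,\beta)<d$, up to a logarithm at the threshold itself. The lower bound allows any architecture and unlimited pretraining on unlabeled histories. The upper bound uses a representation with $O(n^{1/3})$ values whose within-stratum biases cancel; its construction is not computationally efficient. Finally, when $\alpha+\beta>d/2$, one method meets the requirements at every fixed distribution where wage and propensity are not monotonically related.

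---

Researchers increasingly adjust for complex covariates by compressing them with a foundation model. Compression can discard a confounder, which changes the quantity being estimated. Vafa, Athey and Blei (2024), henceforth VAB, study this problem for the gender wage gap. They give conditions under which a fine-tuned representation supports $\sqrt n$-inference. The conditions are attractive because they do not ask for accurate models of the full covariate, only for accurate models of the representation and a small omitted variable bias.

However, the representation is itself learned from a sample of size about $n$. A rich representation has little bias but is hard to model, while a coarse one is easy to model but must be chosen very precisely. VAB's theorem assumes that a good balance has been found. It leaves open when one can be found, and whether the conditions ever hold uniformly over a standard model in which those of double machine learning fail.

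In this paper, we answer both questions for Hölder classes. Our first contribution is a lower bound for all fine-tuning methods. When the wage and propensity functions are equally smooth, no representation improves on the rate obtained without compression. When neither has more than $d/2$ derivatives, no method meets VAB's conditions uniformly, even where the wage gap can be estimated efficiently by other means.

Our second contribution is a method that matches this bound when both exponents are below $d$, up to a logarithm at the threshold. It meets the conditions as soon as either function has more than $d/2$ derivatives, however small the exponent of the other. The method builds stratifications whose biases have opposite signs and mixes them.

We then locate the obstacle. The hard distributions are those in which wage and propensity are monotonically related, so that biases cannot cancel. At every other fixed distribution in the model, an efficient estimator can be converted into a representation that meets the conditions.

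## 1. Learning Representations with Small Bias

We observe $n\ge4$ independent copies of $O=(X,A,Y)\sim P$. Here $X$ is a history, $A\in\{0,1\}$ is a group label, and $Y\in[0,1]$ is a rescaled log-wage. Define

$$\mu(x)=E[Y\mid X=x,A=0],\qquad e(x)=P(A=1\mid X=x),\qquad w=\frac{e}{1-e},\qquad \pi=P(A=1).$$

Throughout we assume strict overlap: $1/B\le w\le B$ for a known $B\ge2$. The **unexplained wage gap** is $\psi=E[A(Y-\mu(X))]/\pi$. Under unconfoundedness it is also the average treatment effect on the treated.

A **representation** is a measurable map $\lambda$ from histories to a Euclidean space. Define $\mu_\lambda,e_\lambda,w_\lambda,\psi_\lambda$ by conditioning on $\lambda(X)$ in place of $X$. Write $\langle f,g\rangle=E[(1-A)fg]$, with norm $\|\cdot\|$. By overlap, this norm is equivalent to the $L^2(P)$ norm $\|\cdot\|_P$ on functions of $X$. VAB's omitted variable bias is

$$\mathrm{OVB}(\lambda)=\psi_\lambda-\psi=\pi^{-1}\langle\mu-\mu_\lambda,\;w-w_\lambda\rangle. \tag{1}$$

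### Fine-tuning must control two errors

A **fine-tuning rule** is any measurable, possibly randomized, map from the sample to a representation $\lambda$ and two **heads** $\hat\mu,\hat e$, which are functions of $\lambda(X)$. The gap is then estimated by augmented inverse probability weighting (AIPW) on $n$ new observations. VAB's Theorem 1 gives $\sqrt n$-consistency and asymptotic normality under four conditions:

1. $\mathrm{OVB}(\lambda)=o_P(n^{-1/2})$.
2. $\|\hat\mu-\mu_\lambda\|_P\,\|\hat e-e_\lambda\|_P=o_P(n^{-1/2})$.
3. For a fixed $\lambda^*$, the average of $\varphi_\lambda-\varphi_{\lambda^*}$ over the new observations is $o_P(n^{-1/2})$, where $\varphi_\lambda=\pi^{-1}[(A-(1-A)w_\lambda)(Y-\mu_\lambda)-A\psi_\lambda]$.
4. The heads are fitted out of sample, are consistent for $\mu_\lambda$ and $e_\lambda$, are bounded, and satisfy strict overlap.

The first two conditions together say that the loss

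$$L=|\mathrm{OVB}(\lambda)|+\|\hat\mu-\mu_\lambda\|_P\,\|\hat e-e_\lambda\|_P$$

is $o_P(n^{-1/2})$. They hold **uniformly** over a model if $\sup_P P(\sqrt n\,L>t)\to0$ for every $t>0$.

### The smoother function sets the threshold

Fix $\alpha,\beta>0$. Let $\mathcal P(\alpha,\beta)$ contain the distributions for which $X\in[0,1]^d$ has a density with values in $[1/B,B]$, and $\|\mu\|_{C^\alpha}\le B$ and $\|w\|_{C^\beta}\le B$. Hölder norms are as in van der Vaart and Wellner (1996, Section 2.7.1). Rules may depend on $(\alpha,\beta,d,B)$. Put $\gamma_0=\min(\alpha,\beta)$, $\gamma_1=\max(\alpha,\beta)$, and

$$r_n=\begin{cases}n^{-(\alpha+\beta)/(2\gamma_0+d)}&\text{if }\gamma_1\le d/2,\\[2pt] n^{-2\gamma_1/(2\gamma_1+d)}&\text{if }\gamma_1\ge d/2.\end{cases}$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $(\alpha,\beta,d,B)$, for which the following hold.*

*(a) For every $n$ and every fine-tuning rule, some $P\in\mathcal P(\alpha,\beta)$ with uniform $X$ has $P(L\ge c\,r_n)\ge1/2$.*

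*(b) There is a rule whose representation takes at most $Cn^{1/3}$ values and for which*

$$\sup_{P\in\mathcal P(\alpha,\beta)}E[L]\le C\Big\{r_n\ell_n+\Big(\frac{\log n}{n}\Big)^{2/3}\Big\},$$

*where $\ell_n=\log n$ if $\gamma_1=d/2$ and $\ell_n=1$ otherwise.*

*(c) Some rule meets Conditions 1 and 2 uniformly over $\mathcal P(\alpha,\beta)$ if and only if $\max(\alpha,\beta)>d/2$. In that case the rule in (b) also meets Conditions 3 and 4 with $\lambda^*(x)=x$, so the limiting variance is the efficiency bound.*

Thus $r_n$ is the minimax rate of $L$, up to constants, whenever $\gamma_1<d$ and $\gamma_1\ne d/2$. Part (a) holds with a fixed, known law of $X$, so pretraining on unlabeled histories cannot circumvent it. Appendices B and D contain the proof.

Without compression, rate-optimal heads give the product rate $n^{-\alpha/(2\alpha+d)-\beta/(2\beta+d)}$. This equals $r_n$ when $\alpha=\beta$ and is polynomially larger otherwise. The three resulting regions are distinct.

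| Requirement | Attainable when |
|---|---|
| Product rate $o(n^{-1/2})$ without compression (Chernozhukov et al., 2018) | $\sqrt{\alpha\beta}>d/2$ |
| VAB's conditions, uniformly (Theorem 1) | $\max(\alpha,\beta)>d/2$ |
| $\sqrt n$-consistency by any estimator (Robins et al., 2009; Liu et al., 2017) | $\alpha+\beta\ge d/2$ |

For example, take $d=10$. If $(\alpha,\beta)=(1,6)$, fine-tuning improves the remainder from about $n^{-0.36}$ to $n^{-6/11}$, which is enough for inference. If $\alpha=\beta=4$, efficient estimators exist, but every rule has worst-case loss of order at least $n^{-4/9}$.

### Shared structure can be the obstacle

VAB state their conditions at a fixed distribution, so we consider that case too. Call $P$ **monotone** if $(\mu(x)-\mu(x'))(w(x)-w(x'))$ is nonnegative for all $x,x'$, or is nonpositive for all $x,x'$.

**Theorem 2.** *(a) Let $\gamma>\max(\alpha,\beta)$. For every sequence of fine-tuning rules there are a single monotone $P\in\mathcal P(\alpha,\beta)$ and $c>0$ such that*

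$$\limsup_{n\to\infty}P\big(L\ge c\,n^{-2\gamma/(2\gamma+d)}\big)\ge1/2.$$

*(b) If $\alpha+\beta>d/2$, one sequence of rules meets Conditions 1–4, with $\lambda^*(x)=x$, at every fixed $P\in\mathcal P(\alpha,\beta)$ that is not monotone.*

When $\max(\alpha,\beta)<d/2$, we may take $\gamma<d/2$ in part (a). The failure then affects the estimate itself. Under Conditions 2 and 4, the AIPW estimator is within $O_P(n^{-1/2})$ of $\psi_\lambda$ (see Equation 3), so it is not $\sqrt n$-consistent for $\psi$ at this $P$.

In VAB's simulations, debiasing gains most over standard fine-tuning when wage and group membership share the most structure. Theorem 2 shows that complete sharing is also where the limit binds. If $\mu$ and $w$ are increasing affine functions of one feature, the covariance in (1) is a multiple of a variance, and everything omitted biases the estimate in the same direction.

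Part (b) is an existence result, since its rule uses an efficient estimator as a subroutine. Appendices B and E contain the proofs.

### Relationship to other debiasing methods

Equation 1 is a case of the formula of Chernozhukov et al. (2022). D'Amour and Franks (2021) and Clivio et al. (2026) study representations that make this covariance zero, and the idea that a representation can be unbiased without retaining either nuisance function appears there. Van der Laan et al. (2023) and Aradillas Fernández et al. (2026) give further sufficient conditions for inference with learned representations. We know of no earlier necessary and sufficient smoothness condition for learning a representation that meets such requirements.

The inequality $\max(\alpha,\beta)>d/2$ is familiar as a sufficient condition for particular *estimators*. It appears in van der Laan, Luedtke and Carone (2024), under additional conditions on the first-stage fits; see also Bonvini et al. (2024). Hirshberg and Wager (2021), Gu et al. (2026) and Gu (2026) obtain remainders governed by a single nuisance class. These results concern the errors of fitted functions or weights. They do not bound (1), which involves the true conditional expectations given $\lambda$. Our upper bound assumes no regularity of those conditional expectations.

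The lower bounds of Robins et al. (2009) and Balakrishnan et al. (2023) apply to all estimators. For that reason they cannot give Theorem 1(a), which exceeds $n^{-1/2}$ in models where efficient estimators exist. Our bound combines a sign restriction in (1) with a standard Assouad-type argument.

The construction below borrows four tools:

- defensive forecasting (Vovk, Takemura and Shafer, 2005);
- random rounding of forecasts (Kakade and Foster, 2008);
- multicalibration tests and their online-to-batch conversion (Hébert-Johnson et al., 2018; Collina et al., 2026), with tests drawn from a propensity class as in Kim et al. (2022);
- removal of prediction-time randomness over a fine partition, as in Noarov and Roth (2026).

## 2. Fine-Tuning by Cancellation

A natural representation rounds a prediction of $(\mu,w)$ to a square grid with $K$ cells. Even with perfect predictions, the bias can have order $1/K$. Fitting the heads by cell averages costs order $K/n$. No choice of $K$ makes both terms $o(n^{-1/2})$, and prediction errors add further bias.

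Our rule has three steps.

**Forecast.** We predict $\theta=(\theta_1,\theta_2)=(\mu,w/B)\in[0,1]^2$. The forecast is trained to be calibrated, and to have two errors that are nearly orthogonal.

**Stratify three ways.** We round the forecast to a square grid, to thin strips on which the sum of its coordinates is nearly constant, and to thin strips on which their difference is. Within a strip of the first kind, one coordinate falls when the other rises. Up to small errors, this stratification has nonpositive bias, and the other strip stratification has nonnegative bias.

**Cancel.** We estimate the three biases on held-out data. We then move just enough of the population from the grid to the strips of opposite sign. The mixture has small within-stratum variation, which lets us estimate its bias more precisely than $n^{-1/2}$.

The rule applies beyond Hölder classes. For $i=1,2$, let $\mathcal F_i$ be a class of measurable functions from histories to $[0,1]$. Let $H_i(\eta)$ be the logarithm of the size of a smallest sup-norm $\eta$-net for $\mathcal F_i$ made of such functions. Choose $\delta_i\in(0,1]$ with $n\delta_i^2\ge\max\{H_i(\delta_i),\log n\}$, and an integer $0\le J\le n$. Set

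$$\eta_j=2^{-j}\delta_2,\qquad r=\delta_2^2+\eta_J\delta_1+\sum_{j=1}^J\eta_j\sqrt{H_2(\eta_j)/n},\qquad \varepsilon=\Big(\frac{\log n}{n}\Big)^{2/3}. \tag{2}$$

**Theorem 3.** *Suppose $r<\infty$, and fix a finite measurable partition of the space of histories. There is a rule, with at most $Cn^{1/3}$ representation values, that satisfies*

$$E|\mathrm{OVB}(\lambda)|\le C(r+\varepsilon),\qquad E\|\hat\mu-\mu_\lambda\|_P^2+E\|\hat e-e_\lambda\|_P^2\le C\varepsilon,$$

$$E\|\mu-\mu_\lambda\|^2+E\|w-w_\lambda\|^2\le C(\delta_1^2+\delta_2^2+\sqrt\varepsilon)$$

*under every $P$ that has strict overlap, has $\theta_i\in\mathcal F_i$, and gives each piece of the partition probability at most $Bn^{-4}$. The constant $C$ depends only on $B$. The same holds with the indices 1 and 2 exchanged in (2).*

The partition serves only to make $\lambda$ a deterministic function of the history. For discrete histories, one can obtain it by appending an independent uniform variable to $X$. This changes none of $\mu$, $e$ and $\psi$.

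As an example, suppose the propensity model has $p\ge1$ parameters in the sense that $H_2(\eta)\le p\log(n/\eta)$. Leave the wage function unrestricted, with $\delta_1=1$. Taking $\delta_2^2=2p\log n/n$ and $J=\lceil\log_2n\rceil$ shows that Conditions 1 and 2 hold whenever $p\log n=o(\sqrt n)$.

## 3. Discussion

We asked how far conditions stated for a representation can extend double machine learning. Over Hölder classes with strict overlap, they can be met uniformly exactly when one nuisance function has more than $d/2$ derivatives. Below that level, a better fine-tuning objective cannot help in the worst case. Progress requires weakening the conditions, for example through higher-order corrections, or bringing in more information, such as additional labeled data.

Some questions remain. Our bounds differ by a logarithm at $\gamma_1=d/2$. We do not determine the exact rate in general for $\gamma_1\ge d$, although the loss there is already $o(n^{-1/2})$. Our rule also maintains weights on exponentially large nets, and we do not know whether gradient-based fine-tuning can match it.

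## References

- Aliprantis, C. and Border, K. (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.
- Aradillas Fernández, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J. and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bonvini, M., Kennedy, E., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2022). Long story short: omitted variable bias in causal machine learning. NBER working paper.
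- Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.
- Collina, N., Lu, J., Noarov, G. and Roth, A. (2026). The sample complexity of multicalibration. arXiv:2604.21923.
- D'Amour, A. and Franks, A. (2021). Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*.
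- Kakade, S. and Foster, D. (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*.
- Kim, M., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*.
- Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
- Vafa, K., Athey, S. and Blei, D. (2024). Estimating wage disparities using foundation models. arXiv:2409.09894.
- van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. Preprint.
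- van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

## Appendix A. Bias Identities and Routine Steps

We write $\lesssim$ for inequality up to a constant depending only on $B$ and, in Hölder statements, on $d$ and the exponents. Inner products integrate over a new observation with the training data held fixed. Our rules split the sample into four blocks of size $m=\lfloor n/4\rfloor$.

**Identities.** Let $\nu(dx)=(1-e(x))P(dx)$, and let $\Pi_\lambda$ be the orthogonal projection in $L^2(\nu)$ onto functions of $\lambda$. Then $\mu_\lambda=\Pi_\lambda\mu$ and $w_\lambda=E[e\mid\lambda]/E[1-e\mid\lambda]=\Pi_\lambda w$. Hence

$$\pi(\psi_\lambda-\psi)=E[A(\mu-\mu_\lambda)]=\langle w,\mu-\mu_\lambda\rangle=\langle w-w_\lambda,\mu-\mu_\lambda\rangle,$$

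which is (1). For bounded heads with bounded $\hat w=\hat e/(1-\hat e)$, the same calculation gives

$$E[(A-(1-A)\hat w)(Y-\hat\mu)]=\pi\psi_\lambda+\langle\hat w-w_\lambda,\hat\mu-\mu_\lambda\rangle. \tag{3}$$

Define $\Gamma_{ij}(\lambda)=\langle\theta_i-\Pi_\lambda\theta_i,\theta_j-\Pi_\lambda\theta_j\rangle$ and $\Gamma=\Gamma_{12}$. Then $\mathrm{OVB}=B\Gamma/\pi$, where $\pi\ge1/(1+B)$.

**Seeds and mixtures.** A *seeded* representation is a function $\lambda(X,U)$, where $U$ is independent of $O$ and has a known law. The identities above apply with $(X,U)$ as the history. The $\omega$-*mixture* of $\lambda$ and $\lambda'$ uses an independent coin to report $(0,\lambda)$ with probability $1-\omega$ and $(1,\lambda')$ with probability $\omega$. Its value of $\Gamma_{ij}$ is $(1-\omega)\Gamma_{ij}(\lambda)+\omega\Gamma_{ij}(\lambda')$.

**Lemma 1 (removing the seed).** *Let $\lambda$ be seeded with $k\le n$ values. Take a finite partition whose pieces $Q$ have probability at most $Bn^{-4}$. Draw an independent seed $U_Q$ for each piece, and set $\lambda^\flat(x)=\lambda(x,U_Q)$ for $x\in Q$. Then $E|\Gamma_{ij}(\lambda^\flat)-\Gamma_{ij}(\lambda)|\lesssim1/n$.*

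*Proof.* Put $I_c(f)=\langle f,1\{\lambda=c\}\rangle$, so that

$$\Gamma_{ij}=\langle\theta_i,\theta_j\rangle-\sum_c I_c(\theta_i)I_c(\theta_j)/I_c(1).$$

For $0\le f\le1$, the value of $I_c(f)$ under $\lambda^\flat$ is unbiased for its value under $\lambda$. Its variance is at most $\sum_Q\nu(Q)^2\le Bn^{-4}$. On the convex cone $0\le x,y\le z$, the function $xy/z$ (zero at the origin) has partial derivatives bounded by one in absolute value. The expected change is therefore at most $3k\sqrt B\,n^{-2}$. ∎

**Lemma 2 (cell averages).** *Let $G_1,\dots,G_k$ be events and $V\in[0,1]$. Estimate $E[V\mid G_c]$ by the average of $V$ over those of $m$ independent observations that fall in $G_c$, or by any value in $[0,1]$ if there are none. The errors $\Delta_c$ satisfy $E\sum_cP(G_c)\Delta_c^2\le2k/m$.*

*Proof.* Given the count $N$ in $G_c$, the mean squared error is at most $1/\max(N,1)\le2/(N+1)$. Since $N$ is binomial, $P(G_c)E[1/(N+1)]\le1/(m+1)$. ∎

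**Final step.** Both of our constructions use three blocks to produce a seeded representation with $k$ values. We remove the seed by Lemma 1. We then fit the heads by cell averages on the fourth block, clipping $\hat e$ to $[1/(1+B),B/(1+B)]$. This interval contains $e_\lambda$, so Lemma 2 gives

$$E\|\hat\mu-\mu_\lambda\|_P^2+E\|\hat e-e_\lambda\|_P^2\lesssim k/n. \tag{4}$$

Conditions 2 and 4 follow if $k=o(\sqrt n)$. For $\lambda^*(x)=x$, the difference $\varphi_\lambda-\varphi_{\lambda^*}$ has mean zero and second moment $\lesssim\Gamma_{11}+\Gamma_{22}$. By Chebyshev's inequality conditional on the training data, Condition 3 follows if $\Gamma_{11}+\Gamma_{22}=o_P(1)$.

## Appendix B. Proof of Theorems 1(a) and 2(a)

Fix a nonzero smooth function $v$ with values in $[0,1]$ and compact support in $(0,1)^d$. For $1/h\in\mathbb N$, divide $[0,1]^d$ into $k=h^{-d}$ cubes with lower corners $x_i$, and let $v_i(x)=v((x-x_i)/h)$. For $\sigma\in[-1,1]^k$ and any fixed $\gamma>0$, the standard scaling bound is

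$$\Big\|\sum_i\sigma_iv_i\Big\|_{C^\gamma}\lesssim h^{-\gamma}. \tag{5}$$

Let $X$ be uniform. Let $Y$ be Bernoulli with mean $\mu(X)$ when $A=0$ and with mean $1/2$ when $A=1$.

**Lemma 3.** *There is $c_0=c_0(d)>0$ with the following property. Let $\zeta_0$ be a fixed bounded function, and let $s,t>0$ satisfy*

$$\max(s,t)\le c_0\sqrt{k/n},\qquad \max(s,t)\,(1+\|\zeta_0\|_\infty)\le1/4.$$

*Draw $\sigma$ uniformly from $[-1,1]^k$, and set $\zeta=\zeta_0+\sum_i\sigma_iv_i$, $\mu=\frac12+s\zeta$ and $w=1+t\zeta$. Then every rule has $L\ge c_0st$ with probability at least $1/2$ over $\sigma$, the data and the rule's randomness.*

*Proof.* We first show that a small loss yields an accurate estimate of $\zeta$. Clip $\hat\mu$ to $[0,1]$ and $\hat e$ to $[1/3,2/3]$, which can only reduce $L$. Define $\hat\zeta_1=(\hat\mu-\frac12)/s$ and $\hat\zeta_2=(\hat w-1)/t$. Both are functions of $x$ computed from the data. The odds map is Lipschitz on $[1/3,2/3]$, so (1) gives

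$$L\gtrsim st\Big\{\|\zeta-\Pi_\lambda\zeta\|^2+\|\hat\zeta_1-\Pi_\lambda\zeta\|\,\|\hat\zeta_2-\Pi_\lambda\zeta\|\Big\}\ge\frac{st}{2}\min_{l=1,2}\|\hat\zeta_l-\zeta\|^2, \tag{6}$$

with an absolute constant. The last step bounds the product below by the square of its smaller factor and applies the triangle inequality.

We next show that no estimate $\hat\zeta$ is accurate. Let $\hat\sigma_i=\int(\hat\zeta-\zeta_0)v_i\,dx/\int v_i^2\,dx$. Since $1-e\ge1/3$, Bessel's inequality gives

$$\|\hat\zeta-\zeta\|^2\ge\frac{\int v^2}{3k}\sum_i(\hat\sigma_i-\sigma_i)^2.$$

Let $\mathbb P$ be the joint law of $\sigma$, the data and the rule's randomness. Let $\mathbb Q_i$ be the same law, except that the data are generated with $0$ in place of $\sigma_i$. Under $\mathbb Q_i$, the variables $\hat\sigma_i$ and $\sigma_i$ are independent. So the event $G_i=\{|\hat\sigma_i-\sigma_i|\le1/16\}$ has $\mathbb Q_i(G_i)\le1/16$.

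All Bernoulli parameters lie in $[1/4,3/4]$, and the two laws differ only on a cube of volume $1/k$. Hence $\mathrm{KL}(\mathbb P,\mathbb Q_i)\lesssim n(s^2+t^2)/k\le2c_0^2$. For small $c_0$, Pinsker's inequality gives $\mathbb P(G_i)\le1/8$.

By Markov's inequality, with probability at least $3/4$ fewer than half of the $G_i$ occur. In that case $\|\hat\zeta-\zeta\|^2\ge\int v^2/1536$. This holds for both $\hat\zeta_1$ and $\hat\zeta_2$ with probability at least $1/2$. Now apply (6), decreasing $c_0$ if needed. ∎

**Proof of Theorem 1(a).** Take $\gamma\in\{\gamma_0,\gamma_1\}$ and $h=1/\lceil n^{1/(2\gamma+d)}\rceil$, so that $h^\gamma\le\sqrt{k/n}$. Set

$$\zeta_0=0,\qquad s=c\,h^{\max(\alpha,\gamma)},\qquad t=c\,h^{\max(\beta,\gamma)}.$$

For small $c$, Lemma 3 applies, and (5) places all the resulting distributions in $\mathcal P(\alpha,\beta)$. The choice $\gamma=\gamma_0$ gives $st\gtrsim n^{-(\alpha+\beta)/(2\gamma_0+d)}$. The choice $\gamma=\gamma_1$ gives $st\gtrsim n^{-2\gamma_1/(2\gamma_1+d)}$. In either case, the probability that $L\ge c_0st$ is at least $1/2$ on average over $\sigma$, and hence for some $\sigma$. ∎

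**Proof of Theorem 2(a).** For each $j\ge0$, let $\zeta^{(j)}$ be an independent random sum $\sum_i\sigma_iv_i$ at scale $h=2^{-j}$. Set

$$\mu-\tfrac12=w-1=c\sum_{j\ge0}2^{-j\gamma}\zeta^{(j)}.$$

Since $\gamma>\gamma_1$, (5) shows that the series converges in $C^\alpha$ and $C^\beta$. For small $c$, every realization is a monotone member of $\mathcal P(\alpha,\beta)$.

Given $n$, let $j$ be the least integer with $2^{j(2\gamma+d)}\ge n$. Condition on all the other levels, absorb them into $\zeta_0$, and apply Lemma 3 with $s=t=c2^{-j\gamma}$. For some $c'>0$ and every $n$, the prior mean of $P(L\ge c'n^{-2\gamma/(2\gamma+d)})$ is then at least $1/2$. By the reverse Fatou lemma, so is the prior mean of its limit superior. Some realization therefore has limit superior at least $1/2$. ∎

## Appendix C. Proof of Theorem 3

### A forecast that passes many tests

For $z\in[0,1]^2$, define the residual

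$$R(O,z)=\big((1-A)(Y-z_1),\;A/B-(1-A)z_2\big).$$

Its coordinates lie in $[-1,1]$, and $E[R(O,z)\mid X]=(1-e(X))(\theta(X)-z)$. We use no other properties of $R$, so the proof is symmetric in the two coordinates.

A *test* is a function $h(x,z)\in[-2,2]$ that is measurable in $x$ and continuous in $z$.

**Lemma 4.** *Let $\mathcal H_1,\mathcal H_2,\dots$ be at most $n^2$ finite families of tests, and let $n\varepsilon_j\ge\max\{\log|\mathcal H_j|,\log n\}$. From one block we can construct a seeded forecast $Z=Z(X,U)\in[0,1]^2$ with the following property. There is a random variable $M\ge1$ with $E[M]\lesssim1$ such that the error $u=\theta-Z$ satisfies*

$$|\langle h(X,Z),u_i\rangle|\le\|h(X,Z)\|\sqrt{M\varepsilon_j}+M\varepsilon_j \tag{7}$$

*for $i=1,2$, all $j$, and all $h\in\mathcal H_j$.*

*Proof.* Consider the vector-valued functions $g=\pm\kappa h\,\mathbf e_i$. Here $h$ is a test in one of the families, $\mathbf e_i$ is a coordinate vector, and $\kappa\in\{2^{-2},\dots,2^{-\lceil\log_2n\rceil-2}\}$. Define weights $W_0(g)$, summing to one, by choosing the family, the test, the sign, $i$ and $\kappa$ uniformly in turn. Then $\log(1/W_0(g))\lesssim n\varepsilon_j$ when $h\in\mathcal H_j$.

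Process the observations in order. At step $t$, let $V_t(x,z)=\sum_gW_{t-1}(g)\,g(x,z)$. Let $z_t(x)$ be a fixed point of the map sending $z$ to the Euclidean projection of $z+V_t(x,z)$ onto $[0,1]^2$. A fixed point exists by Brouwer's theorem. It can be chosen measurably in $x$ and the past data, because it minimizes a Carathéodory function over a compact set (Aliprantis and Border, 2006, Theorem 18.19). By the characterization of projections,

$$V_t(x,z_t(x))\cdot(y-z_t(x))\le0\qquad\text{for all }y\in[0,1]^2. \tag{8}$$

Put $\xi_t(g)=g(X_t,z_t(X_t))\cdot R(O_t,z_t(X_t))\in[-\frac12,\frac12]$, and update $W_t(g)=W_{t-1}(g)(1+\xi_t(g))$. Taking $y=\theta(X_t)$ in (8) shows that $\sum_gW_t(g)$ is a supermartingale.

Let $p_t(g)$ and $q_t(g)$ be the means of $\xi_t(g)$ and $\xi_t(g)^2$ given $O_1,\dots,O_{t-1}$. For $|\xi|\le\frac12$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. Therefore

$$N_t(g)=W_0(g)\prod_{l\le t}\frac{\exp\{p_l(g)-2q_l(g)\}}{1+\xi_l(g)}$$

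is also a supermartingale. By the inequality of arithmetic and geometric means,

$$\Xi=\sum_g\sqrt{W_m(g)N_m(g)}=\sum_gW_0(g)\exp\Big\{\tfrac12\sum_{t\le m}\big(p_t(g)-2q_t(g)\big)\Big\}$$

has mean at most one. Let $T=\log\max(1,\Xi)$. Then $E[T]\le1$, and every $g$ satisfies

$$\sum_tp_t(g)\le2\sum_tq_t(g)+2\log(1/W_0(g))+2T.$$

Now set $Z=z_U(X)$, with $U$ uniform on $\{1,\dots,m\}$. Then $m^{-1}\sum_tp_t(g)=\pm\kappa\langle h,u_i\rangle$. By overlap, $m^{-1}\sum_tq_t(g)\le(1+B)\kappa^2\|h\|^2$. Hence

$$|\langle h,u_i\rangle|\lesssim\kappa\|h\|^2+(1+T)\varepsilon_j/\kappa.$$

The value $\sqrt{(1+T)\varepsilon_j}/\|h\|$ is at least $1/(2\sqrt n)$. Choose the largest allowed $\kappa$ not exceeding it. This gives (7) with $M=C(1+T)$. ∎

### Three stratifications and their tests

Let $K=\lceil(n/\log n)^{1/6}\rceil^2$. Then $K^{-2}$ and $K\log n/n$ both have order $\varepsilon$, and $(Kn)^{-1/2}\lesssim\varepsilon$. Piecewise linear hat functions give three continuous partitions of unity $(\rho_c)_c$ on $[0,1]^2$:

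- **grid:** products of hat functions of $z_1$ and $z_2$, with mesh $K^{-1/2}$;
- **sum:** hat functions of $z_1+z_2$, with mesh $1/K$;
- **dif:** hat functions of $z_1-z_2$, with mesh $1/K$.

Each has at most $4K$ members, and every $\rho_c$ has convex support. Each defines a seeded representation $\Lambda$, which equals $c$ with probability $\rho_c(Z)$.

Let $\mathcal N_i(\eta)$ be a smallest $\eta$-net for $\mathcal F_i$. Apply Lemma 4 on the first block with the following families.

| Purpose | Tests $h(x,z)$ | Level in (7) |
|---|---|---|
| Accuracy, $i=1,2$ | $f(x)-z_i$ for $f\in\mathcal N_i(\delta_i)$ | $\delta_i^2$ |
| Chaining, $1\le j\le J$ | $(f-f')(x)/(3\eta_j)$ for $f\in\mathcal N_2(\eta_j)$ and $f'\in\mathcal N_2(\eta_{j-1})$ within $3\eta_j$ of each other | $(2H_2(\eta_j)+\log n)/n$ |
| Calibration, for each stratification | $\iota z_i-\sum_cy_c\rho_c(z)$ for $\iota\in\{0,1\}$, $i\in\{1,2\}$, $y_c\in[-1,1]\cap n^{-1}\mathbb Z$ | $C\varepsilon$ |

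**Accuracy.** Take $f\in\mathcal N_i(\delta_i)$ within $\delta_i$ of $\theta_i$. By (7),

$$\|u_i\|^2=\langle f-Z_i,u_i\rangle+\langle\theta_i-f,u_i\rangle\le(\|u_i\|+\delta_i)\sqrt M\,\delta_i+M\delta_i^2+\delta_i\|u_i\|.$$

Solving the quadratic inequality gives

$$\|u_i\|^2\lesssim M\delta_i^2. \tag{9}$$

**Orthogonality.** Take $f_j\in\mathcal N_2(\eta_j)$ within $\eta_j$ of $\theta_2$, and write

$$\langle u_1,u_2\rangle=\langle u_1,f_0-Z_2\rangle+\sum_{j=1}^J\langle u_1,f_j-f_{j-1}\rangle+\langle u_1,\theta_2-f_J\rangle.$$

The first term is $O(M\delta_2^2)$ by (7) and (9). The last is $O(\sqrt M\delta_1\eta_J)$ by (9). A chaining test is bounded by one, so its inner product with $u_1$ is at most $\min\{1,\sqrt{M\varepsilon_j}+M\varepsilon_j\}\le2\sqrt{M\varepsilon_j}$ in absolute value. Since $\sum_{j\ge1}\eta_j\sqrt{\log n/n}\le\delta_2^2$, we obtain

$$|\langle u_1,u_2\rangle|\lesssim Mr. \tag{10}$$

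**Calibration.** Fix one stratification and write $\Pi=\Pi_\Lambda$. The conditional mean of $\iota Z_i-y_\Lambda$ given $(O,Z)$ is $\iota Z_i-\sum_cy_c\rho_c(Z)$. These two variables have the same inner product with $u_l$, and the conditional mean has no larger norm. Rounding the $y_c$ to multiples of $1/n$ changes either variable by at most $1/n$. Hence, for all $y_c\in[-1,1]$ and $i,l\in\{1,2\}$,

$$|\langle\iota Z_i-y_\Lambda,u_l\rangle|\lesssim\|\iota Z_i-y_\Lambda\|\sqrt{M\varepsilon}+M\varepsilon. \tag{11}$$

Taking $\iota=0$ and $y_\Lambda=-\Pi u_l$ gives

$$\|\Pi u_l\|^2\lesssim M\varepsilon. \tag{12}$$

### Estimating the three biases

Give each observation in the second and third blocks its own seed. Carry out the following for each stratification.

On the second block, average $Z$ over the observations with $A=0$ and $\Lambda=c$. If there are none, use any point in the support of $\rho_c$. Call the resulting function of $\Lambda$ by the name $\bar Z$. By convexity, $Z$ and $\bar Z$ both lie in the support of $\rho_\Lambda$. Define

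$$a=Z_1-\bar Z_1,\qquad b=Z_2-\bar Z_2,\qquad D=\|a\|^2+\|b\|^2,\qquad S=\langle a,b\rangle+\langle a,u_2\rangle+\langle b,u_1\rangle.$$

On the third block, let $\hat S$ be the average of $(1-A)ab+aR_2(O,Z)+bR_1(O,Z)$. Each summand is at most $2|a|+|b|$ in absolute value. So, given the first two blocks, $\hat S$ has mean $S$ and variance $O(D/n)$.

By this variance bound and Lemma 2, the variable

$$n(\hat S-S)^2/D+\sum_i\|\bar Z_i-\Pi Z_i\|^2/\varepsilon$$

has bounded mean, with the convention $0/0=0$. Add it to $M$ for each of the three stratifications. We still have $E[M]\lesssim1$, the earlier bounds remain valid, and now

$$|\hat S-S|\le\sqrt{MD/n},\qquad\|\bar Z_i-\Pi Z_i\|^2\le M\varepsilon. \tag{13}$$

We can expand $\langle\theta_1-\bar Z_1,\theta_2-\bar Z_2\rangle$ either by writing $\theta-\bar Z=(a,b)+u$ or by projecting onto functions of $\Lambda$. Equating the two expansions gives

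$$S+\langle u_1,u_2\rangle=\Gamma(\Lambda)+\langle\Pi\theta_1-\bar Z_1,\Pi\theta_2-\bar Z_2\rangle.$$

Since $\Pi\theta-\bar Z=\Pi u+(\Pi Z-\bar Z)$, Equations 10, 12 and 13 imply

$$|\Gamma(\Lambda)-\hat S|\lesssim M(r+\varepsilon)+\sqrt{MD/n}. \tag{14}$$

We next determine the signs. By (11) with $\iota=1$, and by (13),

$$|\hat S-\langle a,b\rangle|\le C\sqrt{MD\varepsilon}+CM\varepsilon\le D/4+C'M\varepsilon.$$

On the grid, $|a|,|b|\le2K^{-1/2}$. On the sum strips, $|a+b|\le2/K$ and $2\langle a,b\rangle=\|a+b\|^2-D$. On the difference strips, $|a-b|\le2/K$ and $2\langle a,b\rangle=D-\|a-b\|^2$. Therefore

$$D_{\rm grid}\le8/K,\qquad|\hat S_{\rm grid}|\lesssim M/K,\qquad\hat S_{\rm sum}\le-\tfrac14D_{\rm sum}+CM\varepsilon,\qquad\hat S_{\rm dif}\ge\tfrac14D_{\rm dif}-CM\varepsilon. \tag{15}$$

### Cancelling the bias

Suppose $\hat S_{\rm grid}\ge0$. In the other case, use the difference strips and reverse the signs. Let $\lambda$ be the $\omega$-mixture of the grid and the sum strips, where

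$$\omega=\begin{cases}\hat S_{\rm grid}/(\hat S_{\rm grid}-\hat S_{\rm sum})&\text{if }\hat S_{\rm sum}<0,\\ 1&\text{otherwise.}\end{cases}$$

Write $\hat S_\omega=(1-\omega)\hat S_{\rm grid}+\omega\hat S_{\rm sum}$, and define $D_\omega$ in the same way.

If $\hat S_{\rm sum}<0$, then $\hat S_\omega=0$ and $\omega|\hat S_{\rm sum}|\le\hat S_{\rm grid}$. By (15),

$$\omega D_{\rm sum}\le4\omega|\hat S_{\rm sum}|+4CM\varepsilon\lesssim M/K.$$

If $\hat S_{\rm sum}\ge0$, then (15) shows that both $\hat S_{\rm sum}$ and $D_{\rm sum}$ are $O(M\varepsilon)$.

In both cases, $|\hat S_\omega|\lesssim M\varepsilon$ and $D_\omega\lesssim M/K$. Average (14) over the two components and use concavity of the square root:

$$|\Gamma(\lambda)|\lesssim M(r+\varepsilon)+\sqrt{MD_\omega/n}\lesssim M\big(r+\varepsilon+(Kn)^{-1/2}\big)\lesssim M(r+\varepsilon).$$

Within each component, $\Pi\theta_i$ approximates $\theta_i$ at least as well as $\bar Z_i$ does. By (9),

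$$\Gamma_{ii}(\lambda)\le2\|u_i\|^2+2D_\omega\lesssim M(\delta_i^2+\sqrt\varepsilon).$$

The mixture has at most $8K$ values. Take expectations and apply the final step of Appendix A. Lemma 1 preserves both bounds, and (4) bounds the errors of the heads. For the finitely many $n$ with $8K>n$, the conclusions hold after enlarging $C$. ∎

## Appendix D. Proof of Theorem 1(b) and (c)

By the symmetry in Theorem 3, assume $\alpha\le\beta$. Partition $[0,1]^d$ into $n^4$ slabs of equal volume, so that each has probability at most $Bn^{-4}$. The Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $H_1(\eta)\lesssim\eta^{-d/\alpha}$ and $H_2(\eta)\lesssim\eta^{-d/\beta}$. For a large enough $C$ we may take

$$\delta_1=\min\{1,Cn^{-\alpha/(2\alpha+d)}\},\qquad\delta_2=\min\{1,Cn^{-\beta/(2\beta+d)}\}.$$

Then

$$r\lesssim\delta_2^2+\eta_J\delta_1+n^{-1/2}\sum_{j=1}^J\eta_j^{1-d/(2\beta)}.$$

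If $\beta>d/2$, take $J=\lceil\log_2n\rceil$. The terms of the sum decrease geometrically, and $r\lesssim\delta_2^2\lesssim r_n$. If $\beta=d/2$, the same $J$ gives $r\lesssim n^{-1/2}\log n$.

If $\beta<d/2$, let $J$ be the least integer with $\eta_J\le n^{-\beta/(2\alpha+d)}$. The terms now increase geometrically. Both $\eta_J\delta_1$ and $n^{-1/2}\eta_J^{1-d/(2\beta)}$ have order $n^{-(\alpha+\beta)/(2\alpha+d)}=r_n$. Also $\delta_2^2\lesssim r_n$, because

$$\frac{2\beta}{2\beta+d}-\frac{\alpha+\beta}{2\alpha+d}=\frac{(\beta-\alpha)(d-2\beta)}{(2\alpha+d)(2\beta+d)}\ge0.$$

Theorem 3 now gives (b).

For (c), suppose first that $\gamma_1\le d/2$. Then $r_n\ge n^{-1/2}$, and (a) rules out meeting Conditions 1 and 2 uniformly. If $\gamma_1>d/2$, then (b) and Markov's inequality give both conditions uniformly. In that case Theorem 3 also gives $E[\Gamma_{11}+\Gamma_{22}]\to0$, so Conditions 3 and 4 follow from Appendix A. ∎

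## Appendix E. Proof of Theorem 2(b)

We use the following result of Liu et al. (2017, Section 3.3), in which our event $A=0$ plays the role of an observed outcome. Suppose $\mu$ and $1/(1-e)=1+w$ lie in Hölder balls whose exponents sum to more than $d/2$. Suppose also that overlap holds and the density of $\nu$ is bounded above and below. Then their cross-fitted estimator of $E[\mu(X)]$ equals the sample average of $(1-A)(1+w)(Y-\mu)+\mu$, up to $o_P(n^{-1/2})$.

Compute this estimator on the third block and subtract it from that block's average of $Y$. Writing $P_m$ for the block average, we obtain

$$\tilde\chi=P_mf+o_P(n^{-1/2}),\qquad f=(A-(1-A)w)(Y-\mu),\qquad E[f]=\pi\psi. \tag{16}$$

**Candidates.** Let $\lambda_0$ be the finest partition of $[0,1]^d$ into $K\le n^{1/7}$ equal dyadic cubes. Let $Q$ be a union of two dyadic cubes, each at least as large as these cells, and let $\lambda_Q$ merge the cells inside $Q$. There are at most $4K^2$ candidates, including $\lambda_0$. Write $G(\lambda)=\pi\,\mathrm{OVB}(\lambda)$.

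By uniform continuity, $\Gamma_{ij}(\lambda_0)\to0$. For the same reason, each fixed $Q$ has

$$G(\lambda_Q)\to\nu(Q)\,\mathrm{Cov}_\nu(\mu,w\mid Q).$$

Take $x\ne x'$, and let $Q$ consist of two equal dyadic cubes containing them. As the cubes shrink, this covariance equals

$$p(1-p)(\mu(x)-\mu(x'))(w(x)-w(x'))+o(1),$$

where $p$ is the first cube's share of $\nu(Q)$. The density bounds keep $p$ away from 0 and 1. Since $P$ is not monotone, one fixed $Q$ gives $G(\lambda_Q)$ a positive limit, and another gives it a negative limit.

**Selection.** Fit clipped cell-average heads for every candidate on the first block. Let $\hat f_\lambda=(A-(1-A)\hat w)(Y-\hat\mu)$, and let $P\hat f_\lambda$ be its mean with the heads held fixed. Summing (3) and (4) over the candidates gives

$$\max_\lambda|P\hat f_\lambda-\pi\psi_\lambda|=O_P(K^3/n)=o_P(n^{-1/2}). \tag{17}$$

Let $\lambda_{\rm hi}$ and $\lambda_{\rm lo}$ maximize and minimize the average of $\hat f_\lambda$ on the second block. By Chebyshev's inequality and a union bound, all these averages are within $O_P(K/\sqrt n)=o_P(1)$ of their means. So for some $c_P>0$, with probability tending to one,

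$$G(\lambda_{\rm hi})\ge c_P,\qquad G(\lambda_{\rm lo})\le-c_P.$$

**Cancellation.** On the third block, set $\hat G(\lambda)=P_m\hat f_\lambda-\tilde\chi$ for $\lambda\in\{\lambda_0,\lambda_{\rm hi},\lambda_{\rm lo}\}$. By (16) and (17),

$$\hat G(\lambda)-G(\lambda)=(P_m-P)(\hat f_\lambda-f)+o_P(n^{-1/2}).$$

The three functions $\hat f_\lambda$ are bounded and independent of this block, so each error is $O_P(n^{-1/2})$. For $\lambda_0$ the error is $o_P(n^{-1/2})$, because $\|\hat f_{\lambda_0}-f\|_P=o_P(1)$.

Choose $\lambda'\in\{\lambda_{\rm hi},\lambda_{\rm lo}\}$ with $\hat G(\lambda')\hat G(\lambda_0)<0$, and set

$$\omega=\frac{\hat G(\lambda_0)}{\hat G(\lambda_0)-\hat G(\lambda')}.$$

If there is no such $\lambda'$, set $\lambda'=\lambda_0$ and $\omega=0$. Since $\hat G(\lambda_0)=o_P(1)$, we have $\omega=o_P(1)$. With probability tending to one, $(1-\omega)\hat G(\lambda_0)+\omega\hat G(\lambda')=0$. The $\omega$-mixture $\lambda$ of $\lambda_0$ and $\lambda'$ therefore satisfies

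$$G(\lambda)=o_P(n^{-1/2})+\omega\,O_P(n^{-1/2})=o_P(n^{-1/2}),\qquad\Gamma_{ii}(\lambda)\le\Gamma_{ii}(\lambda_0)+\omega=o_P(1).$$

It has at most $2K=o(\sqrt n)$ values. The final step of Appendix A, with the slabs of Appendix D, now gives all four conditions. ∎
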